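# Egalitarian Pairwise Kidney Exchange in a Changing Pool: Recourse Bounds via Acyclic Orientations and Weighted Priorities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The egalitarian mechanism of Roth, Sönmez and Ünver draws a maximum matching from a lottery whose utility profile Lorenz-dominates all others. Suppose that one patient-donor pair joins or leaves after the draw. How many patients must have their outcome reversed if the result is to remain egalitarian?

We show that the number can exceed the square root of the pool size by a polynomial factor. On some sequences of bipartite pools with at most $n$ pairs and maximum degree four, every exactly egalitarian procedure reverses $\Omega(n^{0.55})$ outcomes per update on average, even if it knows the sequence in advance.

A small tolerance removes the difficulty. Given $n$ and $\varepsilon$, a weighted random priority mechanism always returns a maximum matching and gives every patient her egalitarian utility up to a factor $1\pm\varepsilon$. If the updates do not depend on its random choices, it reverses $O(\varepsilon^{-1}\log n)$ outcomes per update in expectation. This is optimal up to the logarithm for $n^{-1/2}\le\varepsilon\le 1/48$. The optimal exponent for $\varepsilon=0$ remains open.

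**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Kidney Exchange, Lorenz Dominance, Recourse, Correlated Sampling

## 1. INTRODUCTION

A matching market that cannot use money often relies on a lottery to treat its participants fairly. Pairwise kidney exchange is a leading example. A pool usually has many maximum matchings, and the choice among them decides who receives a transplant. Running such a lottery raises three issues.

The first is which probabilities to use. Roth, Sönmez and Ünver [15] proved that one profile of matching probabilities Lorenz-dominates all others, and that the *egalitarian mechanism* implementing it is strategy-proof.

The second is how to compute them. Li, Liu, Huang and Tang [12] gave a water-filling algorithm and implemented it with one maximum matching and one parametric flow. They left pools with arrivals and departures for future work.

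The third is whether the result of the lottery can be kept. Between the announcement of a provisional outcome and the surgeries, some pairs withdraw and others register. A fresh draw restores fairness, but may take a promised transplant from a constant fraction of the pool. One would prefer to repair the old draw so that it has the new egalitarian probabilities and few patients are affected. A priority mechanism with a fixed order can always be repaired by changing two outcomes. We ask whether the egalitarian mechanism allows anything similar.

### 1.1 Our Contribution

We call the number of reversed outcomes the *recourse*. For pools of at most $n$ pairs, our results are as follows.

1. (Section 3) In the worst case, exact egalitarianism requires average recourse $\Omega(n^{\alpha})$ per update, where $\alpha=\log_{22}5.5>0.55$. The proof uses three nearby pools in which all common patients have identical utilities, but whose lotteries cannot be made to agree. A hexagonal lattice gives such pools with recourse of order $\sqrt n$. Our main construction is a recursive substitution that beats the lattice. The lattice itself tolerates errors, and gives the bound $\Omega(1/\varepsilon)$ for relative error $n^{-1/2}\le\varepsilon\le1/48$.

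2. (Section 4) We give a mechanism for arbitrary graphs with relative error $\varepsilon$ for every patient. Its expected recourse is $O(\varepsilon^{-1}\log n)$ on each update chosen independently of its randomness. It is random priority in which a patient's weight is an inverse power of her own, slightly shifted, probability of being matched.

3. (Section 5) We deduce that correlated sampling with exact marginals can require stretch $\Omega(r^{\alpha})$ on transversal matroids of rank $r$.

### 1.2 Other Related Work

The egalitarian mechanism extends a solution of Bogomolnaia and Moulin [3] for two-sided markets. Its profile is a lexicographically optimal base in the sense of Fujishige [8]. García-Soriano and Bonchi [9] and Chang, Khare and Shmoys [6] give further algorithms and extensions. To our knowledge, the recourse of this mechanism has not been studied in that literature.

The closest work concerns rounding nearby fractional points to nearby sets. Naor et al. [13] obtain stretch $O(\log r)$ for uniform matroids of rank $r$. Anari, Haqi and Ma [1] obtain constant stretch for them under a spectral conjecture. Buchbinder, Naor and Wajc [4] round with low recourse under partition constraints. The dynamic contention resolution schemes of Feldman et al. [7] handle more general constraints while retaining a fraction of each marginal. Gupta, Talwar and Wieder [10] study maintaining a matroid base under changing costs.

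The structures in Section 3 are closely related to *mergings* of two path systems that cannot be rerouted. These were studied in network coding by Langberg, Sprintson and Bruck [11] and by Xu, Shang and Han [16], whose bounds are quadratic from below and cubic from above. Our 22-vertex base case is a translation of the nine-merging example of [16]. We add the substitution, which gives superquadratic growth, and the reduction to lotteries.

Section 4 borrows two techniques: exponential clocks for submodular functions, as in Calinescu et al. [5], and bounding a gradient through entropy, as in Benjamini et al. [2].

### 1.3 Problem Description

A *pool* is an undirected graph $G=(V,E)$ with $|V|\le n$, where the bound $n\ge2$ is known. Vertices are patient-donor pairs and edges are feasible exchanges. The *utility profile* of a random matching lists the probability that each vertex is matched. The *egalitarian profile* $x=x(G)$ is the unique feasible profile that maximizes the sum of its $j$ smallest entries for every $j$ simultaneously [12, 15].

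**Definition 1 ($\varepsilon$-egalitarian).** A random matching of $G$ with profile $p$ is *$\varepsilon$-egalitarian* if $|p_v-x_v|\le\varepsilon x_v$ for all $v$. It is *egalitarian* if this holds with $\varepsilon=0$.

**Definition 2 (Recourse).** An *update* adds or deletes one vertex together with its edges. If $B$ and $B'$ are the sets of matched vertices before and after the update, its *recourse* is $|B\triangle B'|$.

We do not charge for a change of partner. Patients in this model are indifferent among compatible kidneys, and maximum matchings cannot keep partners stable in any case. Extending a path with an even number of vertices at both ends changes every edge of its perfect matching.

The next example shows that uniform random priority, although stable, is far from egalitarian.

**Example 1.1.** Take an edge $vh$ and, for $j=1,\dots,q$, edges $a_jh$, $a_jh_j$ and $b_jh_j$. Everyone can be given utility at least $1/2$, so $x_v\ge1/2$. Under a priority order, $v$ is unmatched whenever $a_j$ and $b_j$ both precede her for some $j$. A uniformly random order therefore matches her with probability at most $\int_0^1(1-t^2)^q\,dt<1/\sqrt q$.

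## 2. PRELIMINARIES

The vertex sets that can be covered by a matching are the independent sets of the *matching matroid* $\mathcal M(G)$. Its bases are the vertex sets of maximum matchings. We write $\operatorname{rank}$ and $\operatorname{span}$ for its rank function and closure. Every utility profile $y$ satisfies $y(S)\le\operatorname{rank}(S)$ for all $S$, where $y(S)=\sum_{v\in S}y_v$. The profiles of lotteries over maximum matchings form the base polytope, which contains $x$.

A set $S$ is *tight* if $x(S)=\operatorname{rank}(S)$. By submodularity, tight sets are closed under union and intersection. The following facts are standard [8, 12].

**Lemma 1.** *Every set $\{v:x_v\le\lambda\}$ is tight. Every non-isolated vertex has $x_v\ge1/n$.*

**Proof.** Suppose the smallest tight set containing $v$ contains some $u$ with $x_u>x_v$. Then a small transfer from $u$ to $v$ is feasible, contradicting Lorenz dominance. Hence $\{v:x_v\le\lambda\}$ is a union of tight sets.

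Next, choose for each non-isolated vertex a matching that covers it. The uniform lottery over these matchings gives each such vertex at least $1/n$. Isolated vertices always receive zero, so Lorenz dominance gives the second claim. ∎

Given distinct scores $s_v$, let $B(G,s)$ be the base found greedily in decreasing order of score. Thus

$$v\in B(G,s)\iff v\notin\operatorname{span}\{u:s_u>s_v\}.\tag{1}$$

This base has maximum total score. A matching that covers it is a *priority matching* [15].

**Lemma 2.** *For all scores $s$ and every vertex $u$, we have $|B(G,s)\triangle B(G-u,s)|\le2$.*

**Proof.** If some maximum matching misses $u$, then $\mathcal M(G-u)=\mathcal M(G)\setminus u$, and this matroid has the same rank as $\mathcal M(G)$. By (1), $B(G,s)\setminus\{u\}\subseteq B(G-u,s)$, and the claim follows.

Otherwise, deleting $u$ lowers the rank by two. Attach a new leaf $z$ to $u$, which does not change the size of a maximum matching. Let $\mathcal M'$ be the resulting matroid. Its bases avoiding $z$ are the bases of $\mathcal M(G)$. Its bases containing $z$ are those of $\mathcal M(G-u)$ with $u$ and $z$ added. By (1), the greedy base of $\mathcal M'/z$ is contained in that of $\mathcal M'\setminus z$. So $B(G-u,s)\subseteq B(G,s)$, and their sizes differ by two. ∎

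## 3. LOWER BOUNDS VIA ACYCLIC ORIENTATIONS

We first turn a graph with three suitable acyclic orientations into three pools whose lotteries must disagree. We then construct such graphs with very small boundary. The bounds hold for every joint distribution of the matchings, so neither foresight nor computing power helps.

### 3.1 A Pool Construction Based on Frames

**Definition 3 (Frame).** A *frame* is a bipartite graph with sides $V^+$ and $V^-$, together with half-edges, called *ports*, attached to vertices of $V^+$. Edges and ports have colors in $\{1,2,3\}$, subject to two conditions.

1. Every vertex meets exactly one edge or port of each color.
2. For each color $i$ there is a height function $\ell_i:V^+\cup V^-\to\{1,\dots,D\}$ with the following property. For every edge $uy$ with $u\in V^+$, we have $\ell_i(u)>\ell_i(y)$ if the edge has color $i$, and $\ell_i(u)<\ell_i(y)$ otherwise.

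The frame has *size* $N=|V^+|+|V^-|$, *width* $T=|V^+|-|V^-|$ and *depth* $D$.

There are exactly $T$ ports of each color. Only the order of the heights matters, so we may always take $D\le N$.

From a frame we build a bipartite pool $G$ of maximum degree at most four. Its vertices are called hubs and clients.

1. Each vertex of the frame is a *hub*.
2. Each edge of the frame is a *client*, adjacent to the hubs at its two ends.
3. Each port is a client, adjacent to the hub carrying it.
4. Each hub in $V^-$ has one further private client.

Let $G_i$ be $G$ without the port clients of color $i$. In $G_i$, *assign* each edge client of color $i$ to its end in $V^-$, and each other edge client to its end in $V^+$. Assign every remaining client to its only neighbor. Definition 3 gives the following property.

**P.** Every hub is assigned exactly two clients. If a client assigned to $v$ has another neighbor $v'$, then $\ell_i(v')>\ell_i(v)$.

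Thus $G_i$ has $N$ hubs and $2N$ clients. If each hub picks one of its assigned clients at random, all hubs get utility $1$ and all clients get $1/2$. No lottery gives the clients more than $N$ in total, so this is the egalitarian profile of $G_i$.

**Lemma 3.** *Let $\varepsilon\le1/(24D)$. For $i=1,2,3$, let $B_i$ be the matched set of an $\varepsilon$-egalitarian random matching of $G_i$. Under any joint distribution,*

$$\sum_{i<j}\mathbb E|B_i\triangle B_j|\ge N/4.$$

**Proof.** Fix $i$. Call a hub *bad* if it is not matched to one of its assigned clients. Give each client $a$ the height $\ell_i(a)$ of the hub to which it is assigned. By P,

$$\#\{\text{bad hubs}\}\le\sum_{\text{hubs }v}\ell_i(v)-\sum_{\text{matched clients }a}\ell_i(a).$$

Indeed, group each hub with its partner, if any. A hub matched to an assigned client contributes zero, and every other hub contributes at least one. If $p$ is the profile of the matching, the right side has expectation

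$$\sum_{\text{clients }a}\ell_i(a)\left(\tfrac12-p_a\right)\le\varepsilon DN.$$

Call a hub *balanced* if exactly one of its assigned clients is matched. An unbalanced hub that is not bad has an assigned client matched to a different hub, and that hub is bad. So there are at most twice as many unbalanced hubs as bad ones. Over the three pools, the expected number of unbalanced hubs is at most $6\varepsilon DN\le N/4$.

Now let $u\in V^+$ be balanced in all three pools. Let $a_1,a_2,a_3$ be its adjacent clients, indexed by color. Client $a_j$ is assigned to $u$ in the two pools $G_i$ with $i\ne j$. If each $a_j$ had the same outcome $z_j\in\{0,1\}$ in those two pools, then

$$z_2+z_3=z_1+z_3=z_1+z_2=1,$$

which is impossible. So one of the three clients contributes to $\sum_{i<j}|B_i\triangle B_j|$. Distinct hubs in $V^+$ have disjoint sets of adjacent clients, and $|V^+|\ge N/2$. The expected sum is therefore at least $N/2-N/4$. ∎

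**Corollary 1.** *A frame yields a sequence of $4T$ updates, on bipartite pools with at most $3N$ vertices and degree at most four, with the following property. If $\varepsilon\le1/(24D)$, then any $\varepsilon$-egalitarian random matchings of these pools have average expected recourse at least $N/(32T)$.*

**Proof.** Pass from $G_1$ to $G_2$ and then to $G_3$. Each transition consists of $T$ departures followed by $T$ arrivals. By the triangle inequality, the total recourse is at least

$$|B_1\triangle B_2|+|B_2\triangle B_3|\ge\tfrac12\sum_{i<j}|B_i\triangle B_j|.$$

Now apply Lemma 3. ∎

The sequence can be run back and forth indefinitely, and the same cost is incurred on every pass.

### 3.2 The Recursive Frame

We want frames whose size is large compared with their width. The next lemma lets us amplify a single good example.

**Lemma 4 (Substitution).** *If there are frames of size and width $(N,T)$ and $(N',T')$, then there is one of size $NN'$ and width $TT'$.*

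**Proof.** Let the frames have sides $V^\pm$ and $W^\pm$, and heights $\ell_i$ and $\ell_i'$. Replace each vertex $v$ of the first frame by a copy of the second, whose vertices we write as $(v,w)$. The new sides are

$$U^+=(V^+\times W^+)\cup(V^-\times W^-),\qquad U^-=(V^+\times W^-)\cup(V^-\times W^+).$$

Suppose $w\in W^+$ carries a port of color $j$. For each edge $uy$ of color $j$ in the first frame, join the color-$j$ ports at $(u,w)$ and $(y,w)$ into an edge of color $j$. This edge runs between $U^+$ and $U^-$. The ports left unjoined lie in $V^+\times W^+$, and there are $TT'$ of each color. Every vertex still meets each color once.

For color $i$, order the new vertices lexicographically by the key

$$(\ell_i(v),\ \ell'_i(w))\quad\text{if }v\in V^+,\qquad(\ell_i(v),\ -\ell'_i(w))\quad\text{if }v\in V^-.$$

An edge between two copies satisfies condition 2 because of the first coordinate. An edge inside a copy with $v\in V^+$ satisfies it because of the second. Inside a copy with $v\in V^-$, both the sides and the order have been reversed, so the condition holds there too. ∎

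**Lemma 5.** *There is a frame of size $22$ and width $4$.*

**Proof.** Let $V^+=\{1,\dots,13\}$, and let $V^-$ consist of the nine triples

$$\begin{gathered}(1,2,5),\quad(5,3,6),\quad(6,4,7),\quad(3,7,8),\quad(2,8,9),\\(9,5,10),\quad(10,6,11),\quad(8,11,12),\quad(12,10,13).\end{gathered}$$

Join each triple to its $i$th entry by an edge of color $i$. No number occurs twice in the same position, so adding ports for the missing colors gives condition 1. Consider the following lists.

| Color | $V^+$ from highest to lowest |
|---|---|
| 1 | 1, 2, 9, 5, 3, 8, 12, 10, 6, 4, 7, 11, 13 |
| 2 | 4, 7, 3, 6, 11, 8, 2, 5, 10, 1, 9, 12, 13 |
| 3 | 13, 12, 11, 10, 9, 8, 7, 6, 5, 4, 3, 2, 1 |

In list $i$, the $i$th entry of every triple is higher than its other two entries. Inserting each triple immediately below its $i$th entry gives the height function $\ell_i$. ∎

The inequality $22>4^2$ is what takes us past the square root.

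**Theorem 1.** *Let $\alpha=\log_{22}5.5=0.5515\ldots$. For every $n\ge66$ there is a sequence of updates, on bipartite pools with at most $n$ vertices and degree at most four, for which any egalitarian random matchings have average expected recourse $\Omega(n^\alpha)$. The same holds for $\varepsilon$-egalitarian matchings with $\varepsilon\le1/(8n)$.*

**Proof.** Take the largest $d$ with $3\cdot22^d\le n$. Lemmas 4 and 5 give a frame with $N=22^d>n/66$, $T=4^d$ and $D\le N\le n/3$. Corollary 1 applies, and $N/T=N^\alpha$. ∎

For larger errors we need a frame of small depth, which the hexagonal lattice provides.

**Theorem 2.** *For $n^{-1/2}\le\varepsilon\le1/48$ there is a sequence of updates, on bipartite pools with at most $n$ vertices and degree at most four, for which any $\varepsilon$-egalitarian random matchings have average expected recourse $\Omega(1/\varepsilon)$.*

**Proof.** Put $T=\lfloor1/(48\varepsilon)\rfloor$. Let $V^+$ and $V^-$ be the points of $\mathbb Z_{\ge0}^3$ with coordinate sums $T-1$ and $T-2$, respectively. Join $y\in V^-$ to $y+e_i$ with color $i$. Give $u\in V^+$ a port of color $i$ when $u_i=0$.

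The heights $\ell_i(u)=2u_i+1$ and $\ell_i(y)=2y_i+2$ make this a frame of width $T$, size $T^2\le n/3$ and depth at most $2T$. Corollary 1 gives recourse at least $T/32$. ∎

## 4. A STABLE MECHANISM VIA WEIGHTED PRIORITIES

We now match Theorem 2 up to a logarithmic factor, on arbitrary graphs.

### 4.1 The Mechanism

On arrival, each pair $v$ receives an independent exponential *ticket* $\xi_v$ of mean one, which it keeps. Given $h\in\mathbb R^V$, the pair has weight $w_v=e^{h_v}$ and score $s_v=h_v-\ln\xi_v$. Write $B(h)=B(G,s)$ and $p_v(h)=\Pr[v\in B(h)]$.

For $0<\varepsilon\le1$, set

$$\beta=\varepsilon/4,\qquad k=\lceil2\beta^{-2}\ln(n^2/\beta)\rceil.$$

The *feedback priority mechanism* takes two steps on the current pool.

1. Without looking at the tickets, find $h$ such that
$$p_v(h)+1/n=e^{-h_v/k}\quad\text{for all }v.\tag{2}$$
2. Return a maximum matching covering $B(h)$.

Equation (2) says that $w_v=(p_v+1/n)^{-k}$. In this form, $k=0$ would give uniform random priority, and larger $k$ favors the patients with poor chances.

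**Existence of the weights.** Let $F(h)$ be the expected maximum total score of a base. Then $F$ is convex. The maximizer is almost surely unique, so $\nabla F=p$. The function $p$ is smooth, because the probability of each order is a rational function of the weights. Equation (2) says that $h$ is a critical point of

$$\Phi(h)=F(h)+\sum_v\left(h_v/n+ke^{-h_v/k}\right).$$

The Hessian of $\Phi$ is positive definite. For any fixed base $B_0$ we have $F(h)\ge\sum_{v\in B_0}h_v+\text{const}$, so $\Phi\to\infty$ as $\|h\|\to\infty$. Hence (2) has exactly one solution. An isolated vertex affects neither the weights nor the outcomes of the others.

### 4.2 Proof of Fairness

In this subsection we discard isolated vertices, so every $p_v$ is positive. The first lemma holds for arbitrary weights.

**Lemma 6.** *Put $\tau_v=p_v/w_v$. For every tight set $S$,*

$$(1-\beta)\sum_{v\notin S}x_v\tau_v^{-\beta}\le\sum_{v\notin S}p_v\tau_v^{-\beta},\tag{3}$$

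$$\sum_{v\in S}p_v\tau_v^{\beta}\le(1+\beta)\sum_{v\in S}x_v\tau_v^{\beta}.\tag{4}$$

**Proof.** Imagine that $v$ is called at time $\xi_v/w_v$. The greedy algorithm processes the vertices in the order of their calls. Let $C_t$ be the span of the vertices called by time $t$, and let $\sigma_v$ be the time at which $v$ enters $C_t$.

Then $\sigma_v=\min(\xi_v/w_v,\rho_v)$, where $\rho_v\in(0,\infty]$ is the time at which the other called vertices first span $v$. The time $\rho_v$ is independent of $\xi_v$, and $v\in B=B(h)$ exactly when $\xi_v/w_v<\rho_v$. Thus, for $b>-1$,

$$\mathbb E[\mathbf 1_{v\in B}\,\sigma_v^b]=\int_0^\infty t^b\,w_v\Pr[\sigma_v>t]\,dt=\frac{w_v\,\mathbb E\sigma_v^{1+b}}{1+b}.\tag{5}$$

The case $b=0$ gives $\mathbb E\sigma_v=\tau_v$.

The set $B\cap C_t$ is a base of $C_t$. Since $S$ is tight,

$$x(C_t\setminus S)\le\operatorname{rank}(C_t\cup S)-\operatorname{rank}(S)\le|(B\cap C_t)\setminus S|.$$

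Using submodularity as well,

$$\begin{aligned}|(B\cap S)\setminus C_t|&\le\operatorname{rank}(C_t\cup S)-\operatorname{rank}(C_t)\\&\le\operatorname{rank}(S)-\operatorname{rank}(S\cap C_t)\le x(S\setminus C_t).\end{aligned}$$

Integrate the first inequality against $\beta t^{-\beta-1}dt$ and the second against $\beta t^{\beta-1}dt$. This gives

$$\sum_{v\notin S}x_v\sigma_v^{-\beta}\le\sum_{v\in B\setminus S}\sigma_v^{-\beta},\qquad\sum_{v\in B\cap S}\sigma_v^\beta\le\sum_{v\in S}x_v\sigma_v^\beta.$$

Take expectations and apply (5). Jensen's inequality gives $\mathbb E\sigma_v^{-\beta}\ge\tau_v^{-\beta}$ and $\mathbb E\sigma_v^{1-\beta}\le\tau_v^{1-\beta}$, which yield (3). It also gives $\mathbb E\sigma_v^{1+\beta}\ge\tau_v^{1+\beta}$ and $\mathbb E\sigma_v^\beta\le\tau_v^\beta$, which yield (4). ∎

**Lemma 7.** *The feedback priority mechanism is $\varepsilon$-egalitarian.*

**Proof.** By (2), $\tau_u=f(p_u)$ for the increasing function $f(z)=z(z+1/n)^k$. Since $\ln(1+\beta)>\beta/2$, our choice of $k$ gives

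$$(1+\beta)^{\beta k}>n^2/\beta.\tag{6}$$

Fix $v$ and put $\lambda=x_v$. By Lemma 1, $\lambda\ge1/n$, and both $\{u:x_u<\lambda\}$ and $\{u:x_u\le\lambda\}$ are tight.

Applying (3) to the first set gives

$$\sum_{u:\,x_u\ge\lambda}f(p_u)^{-\beta}\big((1-\beta)\lambda-p_u\big)\le0.$$

Suppose $p_v\le(1-3\beta)\lambda$. The term of $v$ is then at least $2\beta\lambda f((1-3\beta)\lambda)^{-\beta}$. Each negative term has absolute value at most $f((1-\beta)\lambda)^{-\beta}$. Using $1/n\le\lambda$, we get

$$(1+\beta)^{\beta k}\le\left(\frac{f((1-\beta)\lambda)}{f((1-3\beta)\lambda)}\right)^{\beta}\le\frac n{2\beta\lambda}\le\frac{n^2}\beta,$$

contrary to (6).

Applying (4) to the second set gives

$$\sum_{u:\,x_u\le\lambda}f(p_u)^\beta\big(p_u-(1+\beta)\lambda\big)\le0.$$

Suppose $p_v\ge(1+4\beta)\lambda$. The term of $v$ is then at least $3\beta\lambda f((1+4\beta)\lambda)^\beta$. Each negative term has absolute value at most $2\lambda f((1+\beta)\lambda)^\beta$. Hence

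$$(1+\beta)^{\beta k}\le\left(\frac{f((1+4\beta)\lambda)}{f((1+\beta)\lambda)}\right)^\beta\le\frac{2n}{3\beta},$$

again contrary to (6). So $|p_v-\lambda|\le4\beta\lambda=\varepsilon\lambda$. ∎

### 4.3 Proof of Stability

An update may change every weight. We bound the resulting recourse by the total amount of a certain electrical flow, and then show that this amount is small.

**Lemma 8.** *For every pool and every $h$ there are numbers $c_{uv}=c_{vu}\ge0$, for $u\ne v$, such that $\sum_uc_{vu}\le p_v$ and the Jacobian of $p$ is the Laplacian*

$$(L\phi)_v=\sum_uc_{vu}(\phi_v-\phi_u).$$

*Moreover, along any smooth path $h(t)$, with the same tickets used throughout,*

$$\mathbb E|B(h(t_0))\triangle B(h(t_1))|\le2\int_{t_0}^{t_1}\sum_{u<v}c_{uv}(h(t))\,|h_u'-h_v'|\,dt.\tag{7}$$

**Proof.** If $v$ lies in every base or in none, its outcome is constant, and we put $c_{vu}=0$. For any other $v$, let

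$$\theta_v=\max\Big\{\min_{u\in C}s_u:\ C\subseteq V\setminus\{v\},\ v\in\operatorname{span}(C)\Big\}.$$

By (1), $v$ is matched exactly when $-\ln\xi_v>\theta_v-h_v$. Given the other tickets, this has probability $q_v=Q(\theta_v-h_v)$, where $Q(z)=1-\exp(-e^{-z})$. The function $g=-Q'$ satisfies $0\le g\le Q$, because $ye^{-y}\le1-e^{-y}$ for $y\ge0$. Define

$$c_{vu}=\mathbb E\big[g(\theta_v-h_v)\,\mathbf 1_{\theta_v=s_u}\big].$$

Then $\sum_uc_{vu}\le\mathbb Eq_v=p_v$.

The function $q_v$ is Lipschitz in $h$, uniformly in the tickets. At a fixed $h$ the scores are almost surely distinct, so $\theta_v$ locally equals a single score $s_u$. In that case

$$dq_v=g(\theta_v-h_v)(dh_v-dh_u).$$

Dominated convergence gives the stated Jacobian. It is symmetric because it is the Hessian of $F$.

Finally, given the other tickets, the outcomes of $v$ at $t_0$ and $t_1$ differ with probability $|q_v(t_0)-q_v(t_1)|\le\int|q_v'|\,dt$. Taking expectations and summing over $v$ gives (7). ∎

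**Lemma 9.** *Let $L$ be a Laplacian as above, and let $m_v>0$ satisfy $\sum_uc_{vu}\le m_v$. If $(L+\operatorname{diag}(m)/k)\phi=b$, then*

$$\sum_{u<v}c_{uv}|\phi_u-\phi_v|\le\|b\|_1\sqrt{k\ln\left(1+\frac{\sum_vm_v}{\min_vm_v}\right)}.$$

**Proof.** By linearity and the triangle inequality, we may assume that $b$ is a unit vector $e_z$. The equation at a vertex minimizing $\phi$ shows that $\phi\ge0$. Summing all the equations gives $\sum_vm_v\phi_v=k$, and so $\phi_z\le k/m_z$.

Put $\delta=k/\sum_vm_v$ and $\psi_v=\ln(1+\phi_v/\delta)\ge0$. Taking the inner product of the equation with $\psi$ gives

$$\sum_{u<v}c_{uv}(\phi_u-\phi_v)(\psi_u-\psi_v)\le\psi_z\le\ln\left(1+\frac{\sum_vm_v}{m_z}\right).$$

The logarithmic mean is at most the arithmetic mean, so

$$(\phi_u-\phi_v)^2\le(\phi_u-\phi_v)(\psi_u-\psi_v)\,\frac{\phi_u+\phi_v+2\delta}2.$$

Also,

$$\sum_{u<v}c_{uv}\frac{\phi_u+\phi_v+2\delta}2\le\frac12\sum_vm_v(\phi_v+\delta)=k.$$

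The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.** *Let $0<\varepsilon\le1$. On pools with at most $n$ vertices, the feedback priority mechanism always returns a maximum matching and is $\varepsilon$-egalitarian. On any sequence of updates chosen independently of the tickets, each update has expected recourse $O(\varepsilon^{-1}\log n)$.*

**Proof.** Only the recourse remains to be bounded. An arrival is a departure in reverse, so consider the departure of a vertex $z$. Let $G^0=G$, and let $G^1$ be $G$ with all edges at $z$ removed. Superscripts $0$ and $1$ refer to these two pools.

For $t\in[0,1]$, define $p^t=(1-t)p^0+tp^1$, and define $F^t$, $c^t$ and $L^t$ in the same way. The argument of Section 4.1 applies to $F^t$, so (2) with $p^t$ in place of $p$ has a unique solution $h(t)$. This solution is smooth in $t$ by the implicit function theorem. Put $m_v=p^t_v(h(t))+1/n\in[1/n,2]$. Differentiating (2) gives

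$$\big(L^t+\operatorname{diag}(m)/k\big)h'(t)=p^0(h(t))-p^1(h(t)).$$

By Lemma 2, the right side has $\ell_1$ norm at most two. By Lemma 8, $\sum_uc^t_{vu}\le m_v$. Lemma 9 therefore gives

$$\sum_{u<v}c^t_{uv}|h_u'-h_v'|\le2\sqrt{k\ln(1+2n^2)}.\tag{8}$$

For any $t^*\in[0,1]$, we can pass from the old outcome to the new one in three stages. First move from $h(0)$ to $h(t^*)$ in $G^0$. Then replace $G^0$ by $G^1$, which changes at most two outcomes by Lemma 2. Finally move from $h(t^*)$ to $h(1)$ in $G^1$.

Apply (7) to the first and last stages, and average over a uniform $t^*$. At time $t$, the coefficients $c^0$ and $c^1$ receive weights $1-t$ and $t$. By (8), the expected recourse is at most

$$2+2\int_0^1\sum_{u<v}c^t_{uv}|h_u'-h_v'|\,dt\le2+4\sqrt{k\ln(1+2n^2)}.$$

For $\varepsilon\ge1/n$ this is $O(\varepsilon^{-1}\log n)$. For smaller $\varepsilon$, the trivial bound $n$ suffices. ∎

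**Polynomial time implementation.** The guarantees of Theorem 3 can be obtained with $\operatorname{poly}(n,1/\varepsilon)$ priority matching computations and real arithmetic operations per update.

The solution $h$ lies in the box $1/n\le e^{-h_v/k}\le1+1/n$, on which $\Phi$ is $1/(kn)$-strongly convex. One priority matching with fresh tickets gives an unbiased estimate of $\nabla\Phi$, whose coordinates $\mathbf 1_{v\in B}+1/n-e^{-h_v/k}$ lie in $[-1,1]$. For a $\gamma$-strongly convex function with unbiased gradient estimates of norm at most $\Gamma$, the $j$th iterate of projected stochastic gradient descent with steps $1/(\gamma j)$ has mean squared distance at most $4\Gamma^2/(\gamma^2j)$ from the minimizer [14, Lemma 1]. We thus obtain $\tilde h$, independent of the real tickets, with $\mathbb E\|\tilde h-h\|_2^2\le4k^2n^3/j$.

The difference of two scores has a logistic density, which is at most $1/4$. So $h$ and $\tilde h$ produce different orders with probability at most $n^2\,\mathbb E\|\tilde h-h\|_\infty$. Run the mechanism with $\varepsilon/2$, and take polynomially many steps to make this probability at most $\varepsilon/(2n)$. By Lemma 1, the additional utility error is at most $\varepsilon x_v/2$. The additional expected recourse is at most one.

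**Incentives.** The egalitarian mechanism is strategy-proof [15]. Hence, for $\varepsilon<1$, hiding compatible kidneys raises a patient's utility under our mechanism by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. We do not claim exact strategy-proofness.

## 5. RELATION WITH CORRELATED SAMPLING

A *correlated sampling scheme* for a matroid uses shared randomness to map each point $y$ of the base polytope to a random base $A(y)$ with marginals $y$. It has *stretch* $s$ if

$$\mathbb E|A(y)\triangle A(y')|\le s\|y-y'\|_1\quad\text{for all }y,y'.$$

Uniform matroids of rank $r$ admit stretch $O(\log r)$ [13]. Our construction shows that for general matroids even $O(\sqrt r)$ is impossible.

**Corollary 2.** *For every $r=22^d$ with $d\ge1$, there is a transversal matroid of rank $r$ on at most $3r$ elements for which every correlated sampling scheme has stretch at least $r^\alpha/12$.*

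**Proof.** Take the pool $G$ built from the frame with $N=r$ and $T=4^d$. Consider the matroid on its $2N+T$ clients whose independent sets can be matched to hubs. Let $y^i$ equal $1/2$ on the clients of $G_i$ and zero elsewhere. These three points lie in the base polytope and have pairwise distance $T$.

A random base with marginals $y^i$ is the client set of an egalitarian random matching of $G_i$, and this matching covers every hub. By Lemma 3, some pair of the three bases has expected distance at least $N/12$. The stretch is therefore at least $N/(12T)=r^\alpha/12$. ∎

## 6. FUTURE WORK

We have not determined the recourse of the exact mechanism, which lies between $\Omega(n^{0.55})$ and the trivial bound $n$. Any frame with $T\ge2$ and $\log N/\log T>\log22/\log4$ would improve Theorem 1.

Frames alone cannot take the exponent past $2/3$. The edges of two colors $i$ and $j$ split the vertices into $T$ paths, along which $\ell_i$ and $\ell_j$ are strictly monotone in opposite directions. Two vertices cannot share a path for all three pairs of colors, since three numbers cannot have pairwise opposite signs. Hence $N\le T^3$. This suggests looking for an exactly egalitarian procedure with sublinear recourse.

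For the approximate problem, it remains open whether the logarithm in Theorem 3 is necessary. It would also be useful to handle withdrawals that depend on the announced outcome, which our upper bound does not cover.
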